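\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\ii{\mathrm{i}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\Large\bf Panel regression with an unrestricted number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear regression on an $N\times T$ panel in which the regressors and the unobservables share the same factors and loadings. The number of factors is unrestricted and may exceed $NT$. A component of rank at most $r$ can confound the regression in any way. The other factors enter through scores that are independent across factors and conditionally symmetric in the outcome equation. The coefficients, which lie in a known compact set, are estimated as the center of symmetry of a smoothed count of singular values. Let $n=\min(N,T)$. For i.i.d.\ Gaussian scores, the error is at most of order $\log(NT)(n^{-1/2}+r/n)$ under polynomial bounds on the spectrum. If the bulk of the spectrum is well conditioned, the logarithm disappears and the rate $n^{-1/2}+r/n$ is minimax. The scores may then be heterogeneous and non-Gaussian, provided they have a Gaussian component and satisfy a Poincar\'e inequality. Given bounds on $r$ and on the Poincar\'e constant, we obtain finite-sample confidence sets whose coverage needs no condition on the number or strength of the factors. The main tool is a variance inequality for random sums of rank-one matrices that depends on neither the number nor the size of the terms.
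\end{abstract}

\newpage
\section{Introduction}

The parameter of interest in this paper is $\beta\in\R^K$ in the system
\begin{align}
Y_{it}&=\sum_{k=1}^K\beta_kX_{kit}+\Gamma_{it}+\sum_{j=1}^J\lambda_{ij}f_{tj}\delta_{0j},\label{modelY}\\
X_{kit}&=\Pi_{kit}+\sum_{j=1}^J\lambda_{ij}f_{tj}\delta_{kj},\qquad k=1,\dots,K.\label{modelX}
\end{align}
Only $Y_{it}$ and $X_{kit}$ are observed, for $i\le N$ and $t\le T$. The loadings $\lambda_{ij}$, the factors $f_{tj}$ and their number $J$ are unknown. We call $\delta_j=(\delta_{0j},\dots,\delta_{Kj})^\top$ the scores of factor $j$. Idiosyncratic errors need no separate term, because a shock to cell $(i,t)$ is a factor whose loadings and time profile are coordinate vectors. The matrices $\Gamma,\Pi_1,\dots,\Pi_K$ collect the confounding factors. Their linear combinations have rank at most $r$, and they can depend on everything else.

The tensor structure of \eqref{modelY}--\eqref{modelX} was brought to panel regression by \citet{BG}. They estimate the factors and the loadings and project both out. Their analysis allows non-strong factors and a growing number of them. With their principal components first step, there can be at most $\sqrt{N\wedge T}$ factors, and each must dominate the operator norm of the errors. We ask what remains possible in their model when both restrictions are dropped.

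The rest of the literature also separates a few factors from a remainder with a small operator norm. \citet{Pesaran}, \citet{Bai} and \citet{MW} have finitely many strong factors. \citet{CPT} add infinitely many weak ones under summability conditions. \citet{Zhu} and \citet{AWZ} allow factors of any strength, but the former has i.i.d.\ errors and the bias bound of the latter grows with the operator norm of the errors. \citet{CF} require that norm to be $O_P(\sqrt{N\vee T})$. \citet{FW}, \citet{FK} and \citet{JW} allow heterogeneity of infinite rank, which has to be well approximated by $o(N\wedge T)$ factors.

We show that no such separation is needed for factors whose scores are exogenous. By this we mean that the $\delta_j$ are independent and that $\delta_{0j}$ is symmetric given $(\delta_{1j},\dots,\delta_{Kj})$. These factors are not harmless. Each of them is an omitted variable in the realized sample, and least squares is inconsistent when a few of them dominate. They cannot be projected out either, because their loadings can span $\R^N$ and their time profiles can span $\R^T$.

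Let $n=N\wedge T$. We propose one estimator, which uses neither $J$ nor $r$, and prove the following.
\begin{enumerate}[(i)]
\item For i.i.d.\ Gaussian scores and any $J$, its error is at most of order $\log(NT)(n^{-1/2}+r/n)$. The total strength of the factors must be polynomial in $NT$, and a fixed fraction of the singular values must exceed an inverse polynomial. The second condition is automatic with idiosyncratic errors.
\item If the bulk of the spectrum is well conditioned, the error is at most of order $n^{-1/2}+r/n$, and this is the minimax rate. A small fixed fraction of the singular values is then unrestricted, and the scores can be heterogeneous and non-Gaussian within a smooth class.
\item Under the same condition on the bulk, the regressors need not share the factors. For Gaussian scores and any $J$, the term $n^{-1/2}$ becomes $(\log n/n)^{1/3}$. If the randomness comes from $J$ independent components, each of rank one or with a Kronecker structure and regular innovations, it becomes $\sqrt J\log N/n$. The latter is optimal up to the logarithm for $K<J\le n$.
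\end{enumerate}
So confounding factors have a cost that is linear in their number. The cost of exogenous factors grows like a square root and stops growing at $n$ factors.

When the total variance of the unobservables is $O(NT)$, a stochastic error of order $n^{-1/2}$ can be obtained from linear weights with bounded operator norm, of the kind used by \citet{AWZ}. The difficulty is to do without such a bound. Theorem \ref{var} overcomes it: for a sum of rank-one matrices with nondegenerate complex Gaussian coefficients, a smoothed count of singular values has variance $O(n)$. The classical bounds depend on the size of the terms \citep{GZ} or on their number \citep{GL}. The proof uses the two-sided residual of \citet{BG}, with ridge operators in place of projectors. The squared norm of this residual bounds the squared derivative of the count. It is also proportional to the Laplacian of a log-determinant, and the expected total of these Laplacians is bounded by the degree. This last step is a complex version of the great-circle argument that \citet{Kane} used for polynomial threshold functions.

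For Kronecker components we compare a determinant with its second moment. Comparisons of this type appear in \citet{Barvinok} and \citet{HS}, and \citet{KL} study anticoncentration of permanents and determinants of centered matrices. Theorem \ref{det} loses only a polynomial factor and allows an arbitrary shift.

Section \ref{sec:est} defines the estimator. Section \ref{sec:res} gives high-level conditions for its rate and for confidence sets. Section \ref{sec:fac} verifies them in factor models, and Section \ref{sec:low} contains the lower bounds. The Appendix contains the proofs.

\medskip\noindent
\textbf{Preliminaries.} Throughout, $n=N\wedge T\ge2$ and $\rho=\sqrt{N\vee T}$. The imaginary unit is $\ii$ and $|\cdot|$ is the Euclidean norm. A complex matrix $A$ has conjugate transpose $A^*$, singular values $\sigma_l(A)$, Frobenius norm $|A|_2$ and operator norm $|A|_{\op}$. We write $\rk_t(A)$ for the number of singular values larger than $t$. Weyl's inequality gives
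\begin{equation}\label{weyl}
\rk_{s+t}(A+B)\le\rk_s(A)+\rk_t(B),\qquad s,t\ge0.
\end{equation}
A random vector $w$ has Poincar\'e constant $\kappa$ if $\Var F(w)\le\kappa\E|\nabla F(w)|^2$ for all smooth $F$. This property is preserved when independent vectors are concatenated. Gradients, Laplacians and covariance matrices on $\C$ are those of $\R^2$. The vector $\beta$ lies in a known compact set $\cB$ of diameter $D$. The number $\kappa\ge1$ is fixed. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$, $D$ and $\kappa$. All bounds hold for finite $N$ and $T$.

\section{The estimator}\label{sec:est}

In matrix notation, the model is
\begin{equation}\label{model}
Y=\sum_{k=1}^K\beta_kX_k+\Gamma+E_0,\qquad X_k=\Pi_k+E_k,
\end{equation}
where $E_0,\dots,E_K$ contain the exogenous factors. For a complex $N\times T$ matrix $Z$, define
$$\cN(Z)=\sum_{l=1}^nh(\sigma_l(Z)),\qquad h(x)=\log_2\frac{1+2x^2}{1+x^2}.$$
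The function $h$ increases from $0$ to $1$ on $[0,\infty)$. Hence $\cN(Z/\eta)$ is a smoothed count of the singular values above $\eta$. For $b\in\R^K$ and $\eta>0$, let
$$S_\eta(b)=\cN\left(\frac{Y-\sum_{k=1}^Kb_kX_k+\ii X_1}{\eta}\right).$$
The term $\ii X_1$ gives each factor a two-dimensional coefficient, which Theorem \ref{var} requires.

Let $\mu$ be the probability measure on $\R^K$ with density proportional to $e^{-|u|}$. Let $\pi$ be the law of $\eta$ when $\log\eta$ is drawn from the equal mixture of $N(\log\rho,1)$ and $N(0,\log^2(NT))$. The estimator minimizes the asymmetry of $S_\eta$:
\begin{equation}\label{estimator}
\widehat\beta\in\argmin_{b\in\cB}\cA(b),\qquad
\cA(b)=\iint\left|S_\eta(b+u)-S_\eta(b-u)\right|\mu(du)\,\pi(d\eta).
\end{equation}
A minimizer exists because $\cA$ is continuous.

Two other functions are used in the analysis:
$$\Phi(Z)=\log\det(I_T+Z^*Z),\qquad\Psi(Z)=\sum_{l=1}^n\frac{\sigma_l(Z)^2}{1+\sigma_l(Z)^2}.$$
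They are related to $\cN$ by
\begin{equation}\label{rep}
\cN(Z)=\frac{\Phi(\sqrt2Z)-\Phi(Z)}{\log2}=\int_1^2\Psi(\sqrt sZ)\,\frac{ds}{s\log2}.
\end{equation}
In the next lemma, $P$ and $Q$ are ridge versions of the projectors that remove the loadings and the factors.

\begin{lemma}\label{basic}
Let $Z$ and $H$ be complex $N\times T$ matrices, $P=(I_N+ZZ^*)^{-1}$ and $Q=(I_T+Z^*Z)^{-1}$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item $|\cN(Z+H)-\cN(Z)|\le\rank(H)$.
\item At $w=0$, we have $\Delta_w\Phi(Z+wH)=4|P^{1/2}HQ^{1/2}|_2^2$. If $\rank(H)\le1$, we also have $|\nabla_w\Psi(Z+wH)|^2\le|P^{1/2}HQ^{1/2}|_2^2$.
\end{enumerate}
\end{lemma}

\section{Sufficient assumptions for estimation and inference}\label{sec:res}

For $u\in\R^K$, define
$$Z(u)=E_0-\sum_{k=1}^Ku_kE_k+\ii E_1,\qquad\nu_\eta(u)=\E\,\cN(Z(u)/\eta).$$

\begin{assumption}\label{exo}
\begin{enumerate}[\textup{(}i\textup{)}]
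\item Almost surely, every complex linear combination of $\Gamma,\Pi_1,\dots,\Pi_K$ has rank at most $r$.
\item $(-E_0,E_1,\dots,E_K)$ has the same law as $(E_0,E_1,\dots,E_K)$.
\end{enumerate}
\end{assumption}
Part (i) holds if the confounding component consists of $r$ factors with arbitrary scores. It puts no restriction on their strength or on their dependence with $E_0,\dots,E_K$. Part (ii) is the exogeneity condition. The next two assumptions describe the noise and the signal in the criterion.

\begin{assumption}\label{conc}
There is $\tau>0$ such that $\E|\cN(Z(u)/\eta)-\nu_\eta(u)|\le\tau(1+|u|)$ for all $u$ and $\eta$.
\end{assumption}

\begin{assumption}\label{ident}
There are $g>0$ and $R\ge1$ such that $\int|\nu_\eta(u')-\nu_\eta(u)|\,\pi(d\eta)\ge g$ whenever $|u|\le1$ and $R\le|u'|\le R+2+2D$.
\end{assumption}

\begin{theorem}\label{general}
For $\alpha\in(0,1)$, let $\mathcal C_\alpha=\{b\in\cB:\cA(b)\le2r+2(K+1)\tau/\alpha\}$. Under Assumptions \ref{exo} and \ref{conc},
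$$\P(\beta\in\mathcal C_\alpha)\ge1-\alpha.$$
If Assumption \ref{ident} also holds, then, for a constant $C$ that depends only on $K$, $D$ and $R$,
$$\E|\widehat\beta-\beta|\le C\,\frac{\tau+r}{g},\qquad\E\sup_{b\in\mathcal C_\alpha}|b-\beta|\le C\,\frac{\tau/\alpha+r}{g}.$$
\end{theorem}
The supremum over an empty set is taken to be zero. The confidence set needs upper bounds on $r$ and $\tau$, while the estimator does not. Since $0\le\cN\le n$, we always have $g\le n$, and $\tau=n$ is always admissible. The work lies in showing that $\tau$ can be much smaller than $n$.

\section{Factor models}\label{sec:fac}

In this section,
\begin{equation}\label{tensor}
E_k=\overline E_k+\sum_{j=1}^J\delta_{kj}U_j,\qquad k=0,\dots,K,
\end{equation}
where the matrices are real and the $\overline E_k$ are nonrandom. Model \eqref{modelY}--\eqref{modelX} corresponds to $\overline E_k=0$ and $(U_j)_{it}=\lambda_{ij}f_{tj}$. A fixed design is obtained with $\Pi_k=0$, $\overline E_k=X_k$ and $\delta_{kj}=0$ for $k\ge1$.

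\subsection{Concentration}

The following inequality is the reason why the number of factors can be left free.

\begin{theorem}[Variance inequality]\label{var}
Let $M,H_1,\dots,H_J$ be nonrandom complex $N\times T$ matrices with $\rank(H_j)\le1$. Let $w_j=w_j'+\gamma_j$, where $w_1',\dots,w_J',\gamma_1,\dots,\gamma_J$ are independent complex random variables. Suppose that the $\gamma_j$ are centered Gaussian with a common invertible $2\times2$ covariance matrix $V$, and that each $w_j$ has Poincar\'e constant $\kappa_0$. Then
$$\Var\,\cN\Big(M+\sum_{j=1}^Jw_jH_j\Big)\le\frac{\kappa_0\,n}{2\sqrt{\det V}}.$$
\end{theorem}
For standard complex Gaussian coefficients, the bound is $n/2$. Diagonal matrices show that the order $n$ cannot be improved. The rank condition is essential, since the variance of $\cN(w_1I_n)$ is of order $n^2$.

We also consider components of full rank. A random real $N\times T$ matrix $W$ is called \emph{regular} if its rows $w_i$ are independent and centered and satisfy three conditions:
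\begin{enumerate}[(R1)]
\item $I_T\preceq\E[w_iw_i^\top]\preceq\kappa I_T$;
\item $\E(w_i^\top Sw_i-\E[w_i^\top Sw_i])^4\le\kappa|S|_2^4$ for every symmetric matrix $S$;
\item $v^\top w_i$ has a density bounded by $\kappa$ for every unit vector $v$.
\end{enumerate}
For a suitable $\kappa$, this covers $w_i=V_i^{1/2}\varepsilon_i$, where $I_T\preceq V_i\preceq CI_T$ and $\varepsilon_i$ has independent standardized coordinates with bounded densities and bounded eighth moments \citep{Whittle,RV}.

\begin{theorem}\label{det}
Let $W$ be regular. Let $M$, $A$ and $B$ be nonrandom complex matrices such that $p=\det(M+AWB)$ is defined and $\E|p|^2>0$. Then
$$\E\Big[\big(|p|^2/\E|p|^2\big)^{-1/5}\Big]\le(eN)^C,$$
where $C$ depends only on $\kappa$.
\end{theorem}

These two theorems yield Assumption \ref{conc} in each of the following settings.
\begin{enumerate}[(A)]
\item \emph{Shared factors.} The $U_j$ are nonrandom and have rank at most one. The $\delta_j$ are independent and have Poincar\'e constant $\kappa$. Each $\delta_j$ is the sum of a $N(0,I_{K+1})$ vector and an independent vector.
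\item \emph{Unrestricted Gaussian scores.} The $U_j$ are nonrandom and have rank at most one. The $\delta_j$ are independent Gaussian vectors with arbitrary, possibly singular, covariance matrices.
\item \emph{Independent components.} The $\delta_j$ are nonrandom and the $U_j$ are independent. Each $U_j$ either has rank at most one almost surely, or equals $A_jW_jB_j$ with $W_j$ regular and $A_j,B_j$ nonrandom.
\end{enumerate}
Setting (A) includes Gaussian scores with any means and with covariance matrices between $I_{K+1}$ and $\kappa I_{K+1}$ that vary with $j$. The strength of factor $j$ is carried by $U_j$. Settings (B) and (C) include fixed designs.

\begin{lemma}\label{ltau}
Assumption \ref{conc} holds with $\tau=\sqrt{\kappa n}$ under \textup{(A)}, with $\tau=Cn^{2/3}\log^{1/3}(en)$ under \textup{(B)}, and with $\tau=C\sqrt J\log(eN)$ under \textup{(C)}.
\end{lemma}
In particular, under Assumption \ref{exo} and (A) or (B), the set $\mathcal C_\alpha$ has the stated coverage for every number of factors and all values of the loadings and the factors.

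\subsection{Strength of the factors}

Consistency needs some condition on the spectrum. For instance, a panel generated by a single factor contains only one draw of the scores. We give two alternative conditions.
\begin{enumerate}[(S1)]
\item There is $m\ge n/\kappa$ such that $\E\rk_{\kappa\rho}(E_k)\le m$ for $k=0,\dots,K$, and
$$\E\rk_{\rho/\kappa}\Big(\sum_{k=1}^Kv_kE_k\Big)\ge(K+4)m\quad\text{for every unit vector }v\in\R^K.$$
\item In \eqref{tensor}, $\overline E_k=0$ and the $U_j$ are nonrandom with rank at most one. The $\delta_j$ are i.i.d.\ $N(0,\Omega)$ with $I_{K+1}\preceq\Omega\preceq\kappa I_{K+1}$. For i.i.d.\ standard normal $g_j$,
$$\sum_{j=1}^J|U_j|_2^2\le(NT)^\kappa,\qquad\E\rk_{(NT)^{-\kappa}}\Big(\sum_{j=1}^Jg_jU_j\Big)\ge\frac n\kappa.$$
\end{enumerate}
Condition (S1) is what we mean by a well-conditioned bulk. It replaces the usual bound on the operator norm by a bound on a quantile of the singular values, and it adds a non-collinearity requirement. Condition (S2) implies (A). It imposes no shape on the spectrum between its two polynomial bounds.

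\begin{lemma}\label{lg}
Assumption \ref{ident} holds with $R\le C$ and $g=cn$ under \textup{(S1)}. It holds with $R\le C$ and $g=cn/\log(NT)$ under \textup{(S2)}.
\end{lemma}

\subsection{Convergence results}

Theorem \ref{general} and Lemmas \ref{ltau} and \ref{lg} together give the main result.

\begin{theorem}[Rates of convergence]\label{main}
Let \eqref{model}, \eqref{tensor} and Assumption \ref{exo} hold. For every $J$, the estimator \eqref{estimator} satisfies
$$\E|\widehat\beta-\beta|\le C\times
\begin{cases}
n^{-1/2}+r/n&\text{under \textup{(A)} and \textup{(S1)}},\\[3pt]
\log(NT)\,(n^{-1/2}+r/n)&\text{under \textup{(S2)}},\\[3pt]
(\log(en)/n)^{1/3}+r/n&\text{under \textup{(B)} and \textup{(S1)}},\\[3pt]
(\sqrt J\log(eN)+r)/n&\text{under \textup{(C)} and \textup{(S1)}}.
\end{cases}$$
The same bounds, divided by $\alpha$, hold for $\E\sup_{b\in\mathcal C_\alpha}|b-\beta|$.
\end{theorem}

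\subsection{Examples}

The examples use the following lemma.
\begin{lemma}\label{idio}
Let $G$ be an $N\times T$ matrix of i.i.d.\ standard normals, with $N,T\ge1$, and let $M$ be independent of $G$. Then $\E\rk_{\rho/\sqrt2}(G)\ge n/12$ and $\E\rk_{\rho/\sqrt2}(M+G)\ge n/24$.
\end{lemma}

\noindent\textbf{Example 1.} Consider \eqref{modelY}--\eqref{modelX} with idiosyncratic errors, so that the $NT$ coordinate matrices are among the $U_j$. Let the scores be i.i.d.\ Gaussian as in (S2), with $\delta_{0j}$ uncorrelated with the other coordinates, and let $\kappa\ge24$. By Lemma \ref{idio}, the only remaining condition on the factors is $\sum_j|U_j|_2^2\le(NT)^\kappa$. There can be exponentially many of them, and more than $n$ of them can be strong. The estimator is consistent when $\log^2(NT)=o(n)$ and $r\log(NT)=o(n)$.

\medskip\noindent\textbf{Example 2.} Keep the idiosyncratic errors, and let the scores satisfy only (A) and the symmetry condition. By Lemma \ref{idio}, the second part of (S1) holds with $m=n/(24(K+4))$ when $\kappa$ is large enough. Suppose that there are projectors $M_u$ and $M_v$, whose kernels have total dimension at most $m/2$, such that $\E|M_uE_kM_v|_2^2\le C_1NT$ for all $k$. Then \eqref{weyl} gives $\E\rk_{\kappa\rho}(E_k)\le m/2+C_1n/\kappa^2$, so (S1) holds for large $\kappa$. The projectors need not be known or estimable, and their kernels can have dimension proportional to $n$.

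\medskip\noindent\textbf{Example 3.} Let $N$ and $T$ be of the same order, and let $E_k=AW_kB+G_k$, where $A$ and $B$ take partial sums over units and over time. The $W_k$ are regular and symmetrically distributed, the $G_k$ are standard Gaussian, and all are independent. The errors have unit roots in both dimensions, and their operator norm is of order at least $NT$. The $l$th singular values of $A$ and $B$ are $O(n/l)$, so the argument of Example 2 gives (S1). Setting (C) holds with $J=2(K+1)$. The error is therefore $O((\log N+r)/\sqrt{NT})$, although $A$ and $B$ are unknown to the econometrician.

\section{Lower bounds}\label{sec:low}

\begin{theorem}\label{lower}
Let $\cB$ contain the unit ball and let $\kappa\ge24(K+4)$. In both statements below, the infimum is over all estimators.
\begin{enumerate}[\textup{(}i\textup{)}]
\item Let $r\le n/2$. Over the models \eqref{modelY}--\eqref{modelX} that satisfy Assumption \ref{exo}, \textup{(S1)} and \textup{(S2)}, with i.i.d.\ $N(0,I_{K+1})$ scores and nonrandom $\Gamma,\Pi_1,\dots,\Pi_K$,
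$$\inf_{\widetilde\beta}\ \sup\ \E|\widetilde\beta-\beta|\ge c\,(n^{-1/2}+r/n).$$
\item Let $J\ge K+1$. Over the models that satisfy Assumption \ref{exo} with $r=0$, \textup{(C)} and \textup{(S1)},
$$\inf_{\widetilde\beta}\ \sup\ \E|\widetilde\beta-\beta|\ge c\,\sqrt{J\wedge n}/n.$$
\end{enumerate}
\end{theorem}

The first rate in Theorem \ref{main} is therefore minimax, and the second is minimax up to the logarithm. So is the fourth when $K<J\le n$ and $r\le\sqrt J$. We do not know whether the exponent $1/3$ in the third can be raised to $1/2$, or whether the polynomial bounds in (S2) can be removed. The results concern rates and conservative confidence sets, and no limit distribution is claimed. With few factors that are well separated from weakly dependent errors, the asymptotically normal procedures cited in the introduction give sharper inference.

\appendix
\section*{Appendix}
\refstepcounter{section}

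\subsection*{Proof of Lemma \ref{basic}.}
We have $\cN(Z)=\int_0^\infty\rk_t(Z)h'(t)\,dt$, where $h'\ge0$ integrates to one. Inequality \eqref{weyl} gives $|\rk_t(Z+H)-\rk_t(Z)|\le\rank(H)$, which proves (i).

For (ii), let $\partial$ and $\bar\partial$ be the complex derivatives in $w$. Then $\partial\Phi=\tr(QZ^*H)$. Since $ZQZ^*=I_N-P$,
$$\tfrac14\Delta_w\Phi=\bar\partial\partial\Phi=\tr(QH^*H)-\tr(QH^*ZQZ^*H)=\tr(QH^*PH)=|P^{1/2}HQ^{1/2}|_2^2.$$
Next, $\Psi=\tr(I_T-Q)$ and $Q^{1/2}Z^*=Z^*P^{1/2}$, so
$$\partial\Psi=\tr(Q^2Z^*H)=\tr\big(QZ^*\,P^{1/2}HQ^{1/2}\big).$$
The singular values of $QZ^*$ are $\sigma_l/(1+\sigma_l^2)\le1/2$. When $\rank(H)\le1$, the nuclear and Frobenius norms of $P^{1/2}HQ^{1/2}$ coincide. Hence $|\nabla_w\Psi|=2|\partial\Psi|\le|P^{1/2}HQ^{1/2}|_2$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{general}.}
\textbf{Coverage.} By Assumption \ref{exo} (ii), $Z(-u)$ has the same law as $-\overline{Z(u)}$, which has the singular values of $Z(u)$. So $\nu_\eta$ is even. Assumption \ref{exo} (i) and Lemma \ref{basic} (i) give $|S_\eta(\beta+u)-\cN(Z(u)/\eta)|\le r$. Define
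\begin{align*}
\Xi&=\iint|\cN(Z(u)/\eta)-\nu_\eta(u)|\,\mu(du)\,\pi(d\eta),\\
a(d)&=\iint|\nu_\eta(u+d)-\nu_\eta(u-d)|\,\mu(du)\,\pi(d\eta),\qquad d\in\R^K.
\end{align*}
Since $\int|u|\,\mu(du)=K$, we have $\E\Xi\le(K+1)\tau$. The measure $\mu$ is symmetric, and a translation by $d$ multiplies its density by at most $e^{|d|}$. Using $\nu_\eta(d-u)=\nu_\eta(u-d)$, we obtain
\begin{equation}\label{unif}
|\cA(\beta+d)-a(d)|\le2r+2e^{|d|}\Xi\quad\text{for all }d.
\end{equation}
In particular, $\cA(\beta)\le2r+2\Xi$. Markov's inequality gives the coverage.

\medskip\noindent\textbf{Rates.} Let $0<|d|\le D$ and $L=\lceil(R+1)/(2|d|)\rceil$. For $|x|\le1$, we have $R\le|x+2Ld|\le R+2+2D$. Assumption \ref{ident} and the triangle inequality give
$$g\le\sum_{l=1}^L\int\big|\nu_\eta(x+2ld)-\nu_\eta(x+(2l-2)d)\big|\,\pi(d\eta).$$
The $l$th term is the integrand of $a(d)$ with respect to $\mu$, evaluated at $u=x+(2l-1)d$. This point has norm at most $R+2+2D$, and the density of $\mu$ is bounded below on that ball. Integrating over $|x|\le1$ gives $g\le CLa(d)$. Since $L|d|\le(R+1)/2+D$, it follows that $g|d|\le Ca(d)$. By \eqref{unif},
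$$g\,|b-\beta|\le C\big(\cA(b)+2r+2e^D\Xi\big)\quad\text{for all }b\in\cB.$$
Both bounds follow from $\cA(\widehat\beta)\le\cA(\beta)\le2r+2\Xi$ and the definition of $\mathcal C_\alpha$. \hfill$\Box$

\subsection*{Results on Gaussian matrix series}
Let $M,H_1,\dots,H_J$ be nonrandom complex $N\times T$ matrices of any rank. Let $G=\sum_jg_jH_j$ and $G'=\sum_jg_j'H_j$, where the $g_j$ and $g_j'$ are i.i.d.\ real standard normals. Write $\Delta_j\Phi(Z)$ for the Laplacian of $w\mapsto\Phi(Z+wH_j)$ at zero. By the Cauchy--Binet formula,
\begin{equation}\label{minors}
e^{\Phi(Z)}=\sum_{|I|=|I'|\le n}|\det Z_{I,I'}|^2,
\end{equation}
where the empty minor equals one. So $\Phi$ is subharmonic along every holomorphic curve. Its first and second derivatives are bounded, which justifies differentiating under the expectations below.

\begin{lemma}\label{circle}
For $a\ge b>0$ and $0<y\le1$, the following holds, with $C$ an absolute constant:
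\begin{enumerate}[\textup{(}i\textup{)}]
\item $\sum_j\E\,\Delta_j\Phi(M+aG+\ii bG')\le2n/(ab)$;
\item $\E\Phi\big(\sqrt{a^2-b^2}\,G\big)\le\E\Phi(aG+\ii bG')\le\E\Phi\big((a+b)G\big)$;
\item $\E\big|\Phi(M+G\cosh y+\ii G'\sinh y)-\Phi(M+G)\big|\le Cny\log(e/y)$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} For $\theta=x+\ii y\in\C$, let $F(\theta)=M+G\cos\theta+G'\sin\theta$. Then
$$F(x+\ii y)=M+(G\cos x+G'\sin x)\cosh y+\ii(G'\cos x-G\sin x)\sinh y.$$
The law of the process $y\mapsto F(x+\ii y)$ does not depend on $x$. Hence $\phi(y)=\E\Phi(F(x+\ii y))$ is a subharmonic function of $\theta$ that depends only on $y$, so it is convex. It is even because $G'$ is symmetric and independent of $G$. From $\Phi(Z)\le n\log(1+|Z|_{\op}^2)$ we get $\phi(y)\le2n|y|+O(1)$ as $|y|\to\infty$. Convexity then gives $\phi'\le2n$ everywhere.

(i) Gaussian integration by parts in the $g_j$ and the $g_j'$ gives
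$$\phi'(y)=\cosh y\,\sinh y\,\sum_j\E\,\Delta_j\Phi(F(\ii y)).$$
This proves (i) for $(a,b)=(\cosh y,\sinh y)$ and every $y>0$. For general $a>b$, apply this case to the matrices $\sqrt{a^2-b^2}H_j$, which multiplies each Laplacian by $a^2-b^2$. The case $a=b$ follows by continuity.

(ii) After the same rescaling, the first inequality is $\phi(0)\le\phi(y)$ with $M=0$. It is trivial if $a=b$. For the second, consider the subharmonic function
$$\zeta\mapsto\E\Phi\Big((a+b)\Big[\frac{1+\zeta^2}2\,G+\ii\,\frac{1-\zeta^2}2\,G'\Big]\Big).$$
At $\zeta=e^{\ii x}$, the bracket equals $\zeta(G\cos x+G'\sin x)$. So the function equals $\E\Phi((a+b)G)$ on the unit circle. At $\zeta^2=(a-b)/(a+b)$, it equals $\E\Phi(aG+\ii bG')$. The maximum principle gives the claim.

(iii) Fix $G$ and $G'$, and put $\zeta=e^{\ii\theta}$. By \eqref{minors}, $\Phi(F(\theta))=2ny+\log\sum_l|p_l(\zeta)|^2$, where the $p_l$ are polynomials of degree at most $2n$. Up to an additive constant, $\log\sum_l|p_l|^2$ is the mean of $\log|\sum_l\xi_lp_l|^2$ over i.i.d.\ standard complex normals $\xi_l$. It is therefore enough to bound the contribution of one root $z\in\C$.

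For $0\le s\le1$ and $|x-\arg z|\le\pi$, we have $|e^{\ii x-s}-z|\ge c\,(\big|e^{-s}-|z|\big|+|x-\arg z|)$. Hence, uniformly in $z$,
\begin{align*}
\int_0^{2\pi}\Big|\log\frac{|e^{\ii x-y}-z|}{|e^{\ii x}-z|}\Big|\,dx
&\le\int_0^y\!\int_0^{2\pi}\frac{dx\,ds}{|e^{\ii x-s}-z|}\\
&\le C\int_0^y\Big(1+\log_+\frac1{\big|e^{-s}-|z|\big|}\Big)ds\le Cy\log(e/y).
\end{align*}
Summing over the roots gives $\int_0^{2\pi}|\Phi(F(x+\ii y))-\Phi(F(x))|\,dx\le Cny\log(e/y)$. The expectation of the integrand does not depend on $x$, which proves (iii). \hfill$\Box$

\subsection*{Proof of Theorem \ref{var}.}
Let $Z=M+\sum_jw_jH_j$. The Poincar\'e inequality and Lemma \ref{basic} (ii) give
$$\Var\Psi(Z)\le\kappa_0\sum_j\E|\nabla_{w_j}\Psi(Z)|^2\le\frac{\kappa_0}4\sum_j\E\,\Delta_j\Phi(Z).$$
Let $a^2\ge b^2$ be the eigenvalues of $V$. We can write $\gamma_j=e^{\ii\vartheta}(ag_j+\ii bg_j')$ with a common angle $\vartheta$. Replacing $H_j$ by $e^{\ii\vartheta}H_j$ leaves $\Delta_j\Phi$ unchanged. Now condition on the $w_j'$ and absorb $\sum_jw_j'H_j$ into $M$. Lemma \ref{circle} (i) bounds the last sum by $2n/(ab)=2n/\sqrt{\det V}$.

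This proves the bound for $\Psi(Z)$. It also holds for $\Psi(\sqrt sZ)$, since $M$ and the $H_j$ can be rescaled. The result follows from \eqref{rep} and the convexity of the variance. \hfill$\Box$

\subsection*{Proof of Theorem \ref{det}.}
We have
$$\det(M+AWB)=\det\begin{pmatrix}I_N&-WB\\A&M\end{pmatrix}.$$
Thus, with $d=N$, the determinant has the form
\begin{equation}\label{form}
p=\omega(m_1+\iota w_1,\dots,m_d+\iota w_d).
\end{equation}
Here $\omega$ is an alternating multilinear form on a complex vector space, the $m_i$ are nonrandom, and $\iota$ is a real-linear map from $\R^T$ to that space that is the same for all rows. Conditioning on one row gives an expression of the same form with $d-1$ rows. We reveal the rows one at a time, always choosing one with little influence. Let $q=\E|p|^2$, and let $p_i(v)$ be \eqref{form} with its $i$th argument replaced by $\iota v$.

\medskip\noindent\textbf{Step 1: some row has little influence.} We claim that, for all unit vectors $v_1,\dots,v_d$,
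\begin{equation}\label{influence}
\sum_{i=1}^d\E|p_i(v_i)|^2\le\kappa q.
\end{equation}
By multilinearity, $p=\sum_{I\subset\{1,\dots,d\}}\omega_I(w_I)$, where $w_I=(w_i)_{i\in I}$ and $\omega_I$ is an alternating form on $\R^T$. These terms are orthogonal in $L^2$, because the rows are independent and centered. For $i\in I$, let $a_{I,i}(v)$ be the value of $\E|\omega_I(w_I)|^2$ when $w_i$ is replaced by $v$. The same orthogonality gives $\E|p_i(v)|^2=\sum_{I\ni i}a_{I,i}(v)$.

Fix $I$ and a unit vector $v$. For $i\ne j$ in $I$, exchanging the two arguments shows that $a_{I,i}(v)=\E|\ell(w_j)|^2$ and $a_{I,j}(v)=\E|\ell(w_i)|^2$, where $\ell$ is a linear form that depends only on the other rows. So (R1) gives $a_{I,i}(v)\le\kappa a_{I,j}(v)$.

These second moments depend on the rows only through their covariance matrices. By (R1), we may therefore compute them with $w_j=w_j'+g_jv$, where the $w_j'$ are centered Gaussian vectors, the $g_j$ are standard normal, and all are independent. Terms in which $v$ appears twice vanish. Hence
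$$\E|\omega_I(w_I)|^2=\E|\omega_I(w_I')|^2+\sum_{j\in I}a_{I,j}(v).$$
The two facts together give $a_{I,i}(v)\le\kappa\E|\omega_I(w_I)|^2/|I|$ for every unit $v$. Summing over $i\in I$ and then over $I$ proves \eqref{influence}. In particular, there is a row $i$ with $\sup_{|v|=1}\E|p_i(v)|^2\le\kappa q/d$.

\medskip\noindent\textbf{Step 2: revealing that row.} Let $\xi=\E[|p|^2\mid w_i]/q$. Regard the square-integrable complex functions of the other rows as a real Hilbert space. Then $\xi=\|x+Lw_i\|^2$ for a fixed element $x$ and the linear map $Lv=p_i(v)/\sqrt q$. By Step 1, $\lambda=\|L\|_{\op}^2\le\kappa/d$. We show that $\E\xi^{-1/5}\le1+C\lambda$. This is trivial if $\lambda=0$, so let $\lambda>0$.

From $\E\xi=1$ and (R1), we get $\|x\|^2+\tr(L^*L)\le1$. It follows that $\lambda\le1$, $|L^*x|^2\le\lambda$ and $|L^*L|_2^2\le\lambda$. Also,
$$\xi-1=2(L^*x)^\top w_i+w_i^\top L^*Lw_i-\E[w_i^\top L^*Lw_i].$$
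Conditions (R1) and (R2) with $S=vv^\top$ bound the fourth moments of linear forms. Therefore $\E(\xi-1)^4\le C\lambda^2$.

Let $v$ be a leading unit right singular vector of $L$. Projecting on $Lv/\sqrt\lambda$ gives $\sqrt\xi\ge|x_0+\sqrt\lambda\,v^\top w_i|$ for a constant $x_0$. By (R3) and Markov's inequality,
$$\P(\xi\le t)\le C\min\big(\lambda^2,\sqrt{t/\lambda}\big),\qquad t\le1/2.$$
So $\xi>0$ almost surely, and
$$\E\big[\xi^{-1/5}1\{\xi<1/2\}\big]\le C\lambda^2+C\lambda^{-1/2}\int_0^{\lambda^5}t^{-7/10}dt+C\lambda^2\int_{\lambda^5}^\infty t^{-6/5}dt\le C\lambda.$$
For all $t>0$, we have $t^{-1/5}\le1-(t-1)/5+C(t-1)^2+t^{-1/5}1\{t<1/2\}$. Since $\E\xi=1$ and $\Var\xi\le C\lambda$, we conclude that $\E\xi^{-1/5}\le1+C/d$.

\medskip\noindent\textbf{Step 3: induction.} Let $s_d$ be the supremum of $\E(|p|^2/q)^{-1/5}$ over all expressions \eqref{form} with $q>0$ and $d$ rows satisfying (R1)--(R3). Then $s_0=1$. Write $|p|^2/q=\xi\cdot|p|^2/\E[|p|^2\mid w_i]$ and condition on $w_i$. This gives $s_d\le(1+C/d)s_{d-1}$, and hence $s_N\le(eN)^C$. \hfill$\Box$

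\subsection*{Proof of Lemma \ref{ltau}.}
We have $Z(u)/\eta=M+\sum_jw_jU_j/\eta$, where $M$ is nonrandom and $w_j=\delta_{0j}-\sum_{k=1}^Ku_k\delta_{kj}+\ii\delta_{1j}$.

\medskip\noindent\textbf{Setting (A).} The Gaussian component of $w_j$ has covariance matrix
$$V=\begin{pmatrix}1+|u|^2&-u_1\\-u_1&1\end{pmatrix},\qquad\det V\ge1.$$
The map $\delta_j\mapsto w_j$ has squared operator norm at most $\tr V=2+|u|^2$. So $w_j$ has Poincar\'e constant $\kappa(2+|u|^2)$. Theorem \ref{var} bounds the variance by $\kappa n(2+|u|^2)/2\le\kappa n(1+|u|)^2$.

\medskip\noindent\textbf{Setting (B).} Expand each $\delta_j$ in independent standard normals. Then $Z(u)/\eta=M'+G$, where $M'$ is nonrandom and $G$ is a Gaussian series whose complex coefficient matrices have rank at most one. For $0<y\le1$, let $Z_y=M'+G\cosh y+\ii G'\sinh y$, where $G'$ is an independent copy of $G$.

Theorem \ref{var} applies to $Z_y$ with $\kappa_0=\cosh^2y$ and $\sqrt{\det V}=\cosh y\sinh y$. It gives $\Var\cN(Z_y)\le(n/2)\coth y\le n/y$. By \eqref{rep} and Lemma \ref{circle} (iii), $\E|\cN(Z_y)-\cN(M'+G)|\le Cny\log(e/y)$. Therefore
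$$\E|\cN(Z(u)/\eta)-\nu_\eta(u)|\le\sqrt{n/y}+Cny\log(e/y).$$
Take $y=n^{-1/3}\log^{-2/3}(en)$.

\medskip\noindent\textbf{Setting (C).} Let $\E_j$ and $\Var_j$ integrate over $U_j$ only, and write $Z=Z(u)/\eta$. The Efron--Stein inequality states that $\Var\cN(Z)\le\sum_j\E\Var_j\cN(Z)$. If $U_j$ has rank at most one, then $\Var_j\cN(Z)\le1$ by Lemma \ref{basic} (i), as in \citet{GL}.

If $U_j=A_jW_jB_j$, every minor of $Z$ is a determinant of the type in Theorem \ref{det}, given the other components. By \eqref{minors}, $\xi=e^{\Phi(Z)}/\E_je^{\Phi(Z)}$ is a convex combination of normalized squared minors. Since $t\mapsto t^{-1/5}$ is convex, $\E_j\xi^{-1/5}\le(eN)^C$. Also $\E_j\xi=1$. The conditional probability that $|\log\xi|>t$ is thus at most $e^{-t}+(eN)^Ce^{-t/5}$. This gives $\Var_j\Phi(Z)\le\E_j\log^2\xi\le C\log^2(eN)$. The same bound holds for $\Phi(\sqrt2Z)$, and hence for $\cN(Z)$ by \eqref{rep}. Summing over $j$ completes the proof. \hfill$\Box$

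\subsection*{Proof of Lemma \ref{lg}.}
\textbf{Condition (S1).} Let $|u|\le1$. By \eqref{weyl}, $\E\rk_{(K+2)\kappa\rho}(Z(u))\le(K+1)m$. Put $C_0=(K+2)\kappa\sqrt{8\kappa}$. Since $h(x)\le2x^2$, for $\eta\ge C_0\rho$ we have
$$\nu_\eta(u)\le(K+1)m+\frac n{4\kappa}\le(K+5/4)m.$$
Now let $|u'|\ge R>2\kappa^2$ and $t=(R/\kappa-2\kappa)\rho$. Applying \eqref{weyl} to $\sum_ku_k'E_k=E_0+\ii E_1-Z(u')$ gives $\E\rk_t(Z(u'))\ge(K+2)m$. For $\eta\le2C_0\rho$ and $R$ large enough in terms of $K$ and $\kappa$,
$$\nu_\eta(u')\ge(K+2)m\,h(t/\eta)\ge(K+7/4)m.$$
The claim follows from $\pi([C_0\rho,2C_0\rho])\ge c$ and $m\ge n/\kappa$.

\medskip\noindent\textbf{Condition (S2).} Let $G=\sum_jg_jU_j$ and let $G'$ be an independent copy. Up to a scalar of modulus one, $Z(u)$ has the law of $aG+\ii bG'$. Here $a^2\ge b^2>0$ are the eigenvalues of the covariance matrix of $w_j=\delta_{0j}-\sum_ku_k\delta_{kj}+\ii\delta_{1j}$. The real part of $w_j$ has variance between $1+|u|^2$ and $\kappa(1+|u|^2)$. The imaginary part has variance at most $\kappa$. So $(a+b)^2\le6\kappa$ when $|u|\le1$, and $a^2-b^2\ge24\kappa$ when $|u|\ge R=5\sqrt\kappa$.

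Let $|u|\le1$, $R\le|u'|\le R+2+2D$ and $\eta\le\eta_1=(NT)^{-\kappa}$. Lemma \ref{circle} (ii) gives
\begin{equation}\label{growth}
\E\Phi(Z(u')/\eta)-\E\Phi(Z(u)/\eta)\ge\E\sum_{l=1}^n\log\frac{\eta^2+24\kappa\sigma_l(G)^2}{\eta^2+6\kappa\sigma_l(G)^2}\ge\E\rk_{\eta_1}(G)\ge\frac n\kappa.
\end{equation}
The middle inequality holds because every term is nonnegative, and the terms with $\sigma_l(G)>\eta$ are at least $\log(25/7)>1$.

The derivative of $\Phi(tZ)$ in $\log t$ is $2\Psi(tZ)$. So \eqref{rep} gives
$$\int_{\eta_1}^{\eta_2}\cN(Z/\eta)\,\frac{d\eta}\eta=\frac12\int_1^2\big[\Phi(\sqrt sZ/\eta_1)-\Phi(\sqrt sZ/\eta_2)\big]\frac{ds}{s\log2}.$$
Take $\eta_2=C_1(NT)^\kappa$ for a large constant $C_1$. We use \eqref{growth}, the bounds $0\le\Phi(Z)\le|Z|_2^2$, and $\E|Z(u')|_2^2\le C(NT)^\kappa$. They give
$$\int_{\eta_1}^{\eta_2}\big(\nu_\eta(u')-\nu_\eta(u)\big)\frac{d\eta}\eta\ge\frac n{2\kappa}-\frac{\E|Z(u')|_2^2}{\eta_2^2}\ge\frac n{4\kappa}.$$
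On $[\eta_1,\eta_2]$, the density of $\pi$ with respect to $d\eta/\eta$ is at least $c/\log(NT)$. This proves the claim. \hfill$\Box$

\subsection*{Proof of Lemma \ref{idio}.}
Let $l$ be uniform on $\{1,\dots,n\}$ and let $\xi=\sigma_l(G)^2/\rho^2$. Then $\E\xi=1$. Since $\E\tr[(GG^\top)^2]=NT(N+T+1)$, we also have $\E\xi^2\le3$. The Paley--Zygmund inequality gives $\P(\xi>1/2)\ge1/12$, which is the first claim.

Applying \eqref{weyl} to $2G=(M+G)-(M-G)$ gives $\rk_t(G)\le\rk_t(M+G)+\rk_t(M-G)$. The two terms on the right have the same law, which gives the second claim. \hfill$\Box$

\subsection*{Proof of Theorem \ref{lower}.}
We use Le Cam's bound in the following form. Consider two priors on the model, one with $\beta=0$ and one with $\beta=te_1$, where $e_1$ is the first coordinate vector. If the resulting laws of the data are at total variation distance $\mathrm{TV}$, the minimax risk is at least $t(1-\mathrm{TV})/2$.

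\medskip\noindent\textbf{Block-diagonal panels.} Let $L$ and $d$ be positive integers with $n/2\le Ld\le n$. Let $E_0,\dots,E_K$ be independent. They have i.i.d.\ $N(0,\rho^2/d)$ entries on the same $L$ diagonal blocks of size $d\times d$, and zeros elsewhere. Then $\E\rk_{\kappa\rho}(E_k)\le Ld/\kappa^2\le n/\kappa$. Lemma \ref{idio}, applied to each block, gives
$$\E\rk_{\rho/\kappa}\Big(\sum_kv_kE_k\Big)\ge\frac{Ld}{12}\ge\frac n{24}\ge\frac{(K+4)n}\kappa.$$
So (S1) holds with $m=n/\kappa$. Setting (C) holds with $(K+1)L$ components, because a standard Gaussian matrix is regular for $\kappa\ge60$. When $d=1$, this is also a model \eqref{modelY}--\eqref{modelX} that satisfies (S2) with $\Omega=I_{K+1}$.

Take $\Gamma=\Pi_k=0$, $L\le n$ and $d=\lfloor n/L\rfloor$. The Kullback--Leibler divergence between $\beta=0$ and $\beta=te_1$ is $Ld^2t^2/2$. For $t=1/(d\sqrt L)$, Pinsker's inequality gives $\mathrm{TV}\le1/2$. The risk is therefore at least $\sqrt L/(4n)$. Taking $L=\lfloor J/(K+1)\rfloor\wedge n$ proves (ii). Taking $L=n$ gives the term $n^{-1/2}$ in (i).

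\medskip\noindent\textbf{Confounding factors.} Let $1\le r\le n/2$. We adapt the contamination argument of \citet{CGR}. Take $L=n$, $d=1$ and $t=r/(8n)$. Let $P_0$ and $P_1$ be the laws of one diagonal observation $(Y_{jj},X_{1jj},\dots,X_{Kjj})$ under $\beta=0$ and $\beta=te_1$. Their total variation distance is at most $t/2$, so the measure $(1-t)\max(P_0,P_1)$ has mass at most one. Hence there are probability measures $Q_0$ and $Q_1$ such that
$$(1-t)P_0+tQ_0=(1-t)P_1+tQ_1.$$
Under hypothesis $l\in\{0,1\}$, mark each index $j\le n$ independently with probability $t$. For a marked index, set $U_j=0$ and draw $(\Gamma_{jj}+\sum_k\beta_k\Pi_{kjj},\Pi_{1jj},\dots,\Pi_{Kjj})$ from $Q_l$. All other entries of $\Gamma$ and the $\Pi_k$ are zero. The data then have the same law under both hypotheses.

By Markov's inequality, there are more than $r$ marks with probability at most $1/8$. Condition both priors on having at most $r$ marks. At least $n/2$ blocks remain, so the conditioned priors are supported on the class in (i). They satisfy $\mathrm{TV}\le1/4$. The risk is therefore at least $3r/(64n)$, which completes the proof of (i). \hfill$\Box$

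\renewcommand{\refname}{Additional reference}
\end{document}
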